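\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,cite}

\newcommand{\x}{\mathbf{x}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\erfc}{erfc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Negative spherical perceptron, one pattern at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

This paper concerns the storage capacity of the spherical perceptron with Gaussian patterns and a negative threshold $\kappa$. Stojnic \cite{StoNeg} obtained an upper bound on this capacity that falls below Gardner's formula when $\kappa$ is sufficiently negative. His argument combines an exponential form of Gordon's min-max comparison theorem, two large deviation computations, and concentration of measure. We give a short elementary proof that uses none of these. We assign a weight to the set of solutions and show, by one change of variables in a one-dimensional integral, that each new pattern shrinks the expected weight by a fixed factor. A nonempty set cannot have small weight, and the theorem follows. The proof also gives an explicit probability bound for every dimension and every number of patterns.

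\vspace*{0.25in}\noindent{\bf Index Terms: Negative spherical perceptron; storage capacity; conic Wills functional}.

\section{Introduction}
\label{sec:intro}

We first recall the model. A spherical perceptron is a neuron with a unit vector $\x\in\mathbb{R}^n$ of interaction strengths, whose response to an input $\va$ is the sign of $\va^T\x$. It is given $m$ input patterns, each with a desired response $\pm1$. After multiplying each pattern by its desired response, we may assume that all desired responses are $+1$. The patterns $\va_1,\dots,\va_m$ are then stored with threshold $\kappa$ if $\va_i^T\x\geq\kappa$ for all $i$. If $H$ is the $m\times n$ matrix with rows $\va_i^T$, storage is possible exactly when the system
\begin{equation}
H\x\geq\kappa\one,\qquad \|\x\|_2=1
\label{eq:feas}
\end{equation}
is feasible. The perceptron is called positive if $\kappa\geq0$ and negative if $\kappa<0$.

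Throughout, $H$ has i.i.d.\ standard normal entries. The storage capacity problem asks how large the constant $\alpha=m/n$ can be, as $n\to\infty$, before (\ref{eq:feas}) becomes infeasible. An event has \emph{overwhelming probability} if the probability of its complement decays exponentially in $n$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $g$ for a standard normal variable, $S^{n-1}$ for the unit sphere, and $z_+=\max(z,0)$.

Our aim is a simple proof of the main result of \cite{StoNeg}, which is Theorem 4 there. Section \ref{sec:known} reviews the positive case, and Section \ref{sec:neg} reviews the negative case and the sources of our ideas. Section \ref{sec:lower} contains the whole proof and uses no result from those two sections. Section \ref{sec:conc} has closing remarks.

\section{Known results}
\label{sec:known}

At $\kappa=0$ the probability that (\ref{eq:feas}) is feasible is known exactly, and the capacity is $2$ \cite{Wendel,Cover}. For $\kappa\geq0$, Gardner's replica computation \cite{Gardner} predicted the capacity $1/f_{gar}(\kappa)$, where
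\begin{equation}
f_{gar}(\kappa)=E(g+\kappa)_+^2=(1+\kappa^2)\Phi(\kappa)+\kappa\varphi(\kappa).
\label{eq:fgar}
\end{equation}
Shcherbina and Tirozzi confirmed the prediction. Talagrand and Stojnic later gave other proofs.

\begin{theorem}[\cite{ST,Tal,StoGar}]
Let $\kappa\geq0$ and $m=\alpha n$. With probability tending to one, (\ref{eq:feas}) is feasible if $\alpha<1/f_{gar}(\kappa)$ and infeasible if $\alpha>1/f_{gar}(\kappa)$.
\label{thm:pos}
\end{theorem}

Convexity underlies this result. For $\kappa>0$ one may replace the sphere in (\ref{eq:feas}) by the unit ball without affecting feasibility. For $\kappa<0$ the same relaxation is useless, because it admits $\x=\zero$.

\section{Negative $\kappa$}
\label{sec:neg}

Talagrand \cite[Conjecture 8.4.4]{Tal} conjectured that the infeasibility half of Theorem \ref{thm:pos} extends to negative thresholds. Stojnic deduced this from Gordon's comparison theorem \cite{Gordon}.

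\begin{theorem}[\cite{StoGar}]
Let $\kappa<0$ and $m=\alpha n$ with $\alpha>1/f_{gar}(\kappa)$. Then (\ref{eq:feas}) is infeasible with overwhelming probability.
\label{thm:rs}
\end{theorem}

In \cite{StoNeg} he lowered this bound in three stages. First, feasibility is expressed through the sign of a Gaussian min-max, and Gordon's theorem is applied to an exponential of the objective. Second, the two resulting exponential moments are evaluated on the large deviation scale, which involves exchanging expectations with optimizations. Third, concentration turns a bound on the mean of the min-max into a probability estimate.

Montanari, Zhong and Zhou \cite{MZZ} also apply Gordon's theorem to an exponential, and show that the resulting bound is sharp to leading order as $\kappa\to-\infty$. Higher levels of lifting are studied in \cite{StoFl}. Two recent preprints of OpenAI give a variational formula for the free energy with bounded continuous potentials \cite{OAIfree} and a sharp feasibility threshold at $\kappa=-1$ \cite{OAIjam}. Camilli, Contucci, Gerace and Mingione \cite{CCGM} bound the free energy for nonconvex losses, using adaptive interpolation and the Ghirlanda--Guerra identities. These works pursue finer or more general conclusions than ours.

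The proof below compares no Gaussian processes and takes no limit in $n$. Beyond calculus and Tonelli's theorem, it needs only the rotation invariance of the normal law and the almost everywhere differentiability of convex functions. Several of its ingredients have a history.

\medskip
1) Our weight $W$ is the conic Wills functional of McCoy and Tropp \cite[Proposition 4.6 and Remark 4.7]{MT}, minus one, applied here to sets that need not be convex. For convex cones and $\kappa=0$, Lemma \ref{lem:step} follows from the conic kinematic formula (see \cite{ALMT}). We have not found the lemma in the literature for arbitrary compact sets and $\kappa<0$, which is the case needed here.

2) Adding constraints one by one is a classical device, used in \cite{Cover} and in the cavity method of \cite{Tal}. Rotating a pair of Gaussian vectors so that position and velocity become independent is the device of Maurey and Pisier \cite{Pisier}. The computation in Lemma \ref{lem:step} can be viewed as an integrated Rice formula, in the spirit of the Gaussian kinematic formula \cite{Taylor}.

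3) To match the formula of \cite{StoNeg} we tie its two parameters together. The relation we use can be seen in the numerical tables of that paper, and closed form relations among optimal lifting parameters are developed in \cite{StoFl}.

\section{Lowering the storage capacity when $\kappa<0$}
\label{sec:lower}

Fix $\kappa\leq0$ and $\rho\in(0,1)$. Put $\beta=1-\rho^2$ and $\psi(t)=e^{\beta t^2/2}-1$ for $t\geq0$. For a compact, possibly empty, set $A\subseteq S^{n-1}$ define
\[
M_A(\h)=\max_{\x\in A\cup\{\zero\}}\h^T\x,\qquad W(A)=E\,\psi(M_A(\h)),
\]
where the expectation is over a standard normal vector $\h\in\mathbb{R}^n$. The weight $W$ increases with $A$. Since $Ee^{\beta g^2/2}=1/\rho$,
\begin{equation}
W(\emptyset)=0,\qquad W(\{\x\})=\tfrac12(\rho^{-1}-1),\qquad W(S^{n-1})=\rho^{-n}-1.
\label{eq:values}
\end{equation}
The factor by which one pattern shrinks the weight will be
\begin{equation}
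Q=Q(\rho)=\Phi(-\kappa)+\rho\,e^{-(1-\rho^2)\kappa^2/2}\,\Phi(\rho\kappa).
\label{eq:Q}
\end{equation}
It arises from the following integral. Let $G(v)=E(v-g)_+=v\Phi(v)+\varphi(v)$. Because $\varphi(\rho v)=e^{\beta v^2/2}\varphi(v)$, the function $e^{\beta v^2/2}\Phi(v)-\rho\Phi(\rho v)$ has derivative $\beta e^{\beta v^2/2}G(v)$. This function vanishes at $-\infty$, so
\begin{equation}
\int_{-\infty}^{\kappa}\beta e^{\beta(v^2-\kappa^2)/2}\,G(v)\,dv=1-Q.
\label{eq:integral}
\end{equation}
In particular $0<Q<1$.

\subsection{Adding one pattern}
\label{sec:step}

\begin{lemma}
Let $A\subseteq S^{n-1}$ be compact, let $\va\in\mathbb{R}^n$ be standard normal, and let $A'=\{\x\in A:\va^T\x\geq\kappa\}$. Then
\[
E\,W(A')\leq Q\,W(A).
\]
\label{lem:step}
\end{lemma}

\begin{proof}
Write $M=M_A$ and take $\h$ independent of $\va$. The function $(\h,\va)\mapsto M_{A'}(\h)$ is upper semicontinuous, hence measurable.

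\emph{Step 1: a Lagrange multiplier.} For $\lambda\geq0$ put
\[
L(\lambda)=M(\h+\lambda\va)-\lambda\kappa .
\]
Every $\x\in A'\cup\{\zero\}$ satisfies $\va^T\x\geq\kappa$, so $L(\lambda)\geq M_{A'}(\h)\geq0$. The function $L$ is convex and Lipschitz. Its right derivative $L'$ is therefore negative exactly on an initial interval, possibly empty or unbounded, along which $L$ descends from $L(0)=M(\h)$ to its infimum. Hence
\begin{equation}
\psi(M(\h))-\psi(M_{A'}(\h))\ \geq\ \psi(L(0))-\psi(\inf L)
\ =\ \int_0^\infty\psi'(L(\lambda))\,(-L'(\lambda))_+\,d\lambda .
\label{eq:drop}
\end{equation}

\emph{Step 2: the law of the integrand.} Fix $\lambda$ and let $\sigma=\sqrt{1+\lambda^2}$. The vectors
\[
\vu=(\h+\lambda\va)/\sigma,\qquad \vw=(\va-\lambda\h)/\sigma
\]
are independent and standard normal, and $\va=(\lambda\vu+\vw)/\sigma$. Put $\mu=M(\vu)$. Almost surely the convex, positively homogeneous function $M$ is differentiable at $\vu$. Then $\x=\nabla M(\vu)=\nabla M(\sigma\vu)$ is the maximizer in the definition of $M(\vu)$, since every maximizer is a subgradient. In particular $\vu^T\x=\mu$, and $\x$ is a unit vector whenever $\mu>0$. On that event $g=\vw^T\x$ is standard normal conditionally on $\vu$. With the notation
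\[
t=\sigma\mu-\lambda\kappa,\qquad v=\sigma\kappa-\lambda\mu,
\]
we have $L(\lambda)=t$ and $-L'(\lambda)=\kappa-\va^T\x=(v-g)/\sigma$. The integrand in (\ref{eq:drop}) is nonnegative, so we may discard the event $\mu=0$ and average over $g$ to get
\begin{equation}
E\left[\psi'(L(\lambda))\,(-L'(\lambda))_+\right]\ \geq\
E\left[1_{\{\mu>0\}}\,\beta e^{\beta t^2/2}\,G(v)\,\frac{t}{\sigma}\right].
\label{eq:fixed}
\end{equation}

\emph{Step 3: a change of variables.} For every $\lambda$ the law of $\mu$ is that of $M(\h)$. We may thus use the single variable $\mu=M(\h)$ on the right of (\ref{eq:fixed}) for all $\lambda$. For a fixed value $\mu>0$, the definitions of $t$ and $v$ give
\[
t^2=\mu^2+v^2-\kappa^2,\qquad \frac{dv}{d\lambda}=-\frac{t}{\sigma}.
\]
As $\kappa\leq 0$, the variable $v$ decreases from $\kappa$ to $-\infty$ when $\lambda$ runs from $0$ to $\infty$. By (\ref{eq:integral}),
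\[
\int_0^\infty\beta e^{\beta t^2/2}\,G(v)\,\frac{t}{\sigma}\,d\lambda
=e^{\beta\mu^2/2}\int_{-\infty}^{\kappa}\beta e^{\beta(v^2-\kappa^2)/2}\,G(v)\,dv
=(1-Q)\,e^{\beta\mu^2/2}.
\]
Take expectations in (\ref{eq:drop}), and apply (\ref{eq:fixed}) and Tonelli's theorem. Since $\psi(0)=0$,
\[
W(A)-E\,W(A')\ \geq\ (1-Q)\,E\left[1_{\{\mu>0\}}e^{\beta\mu^2/2}\right]\ \geq\ (1-Q)\,W(A).\qedhere
\]
\end{proof}

Iterating the lemma bounds the probability of feasibility.

\begin{theorem}
For all $m,n\geq1$, $\kappa\leq0$ and $\rho\in(0,1)$,
\begin{equation}
P\big(\text{(\ref{eq:feas}) is feasible}\big)\ \leq\ 2\,\frac{\rho^{-n}-1}{\rho^{-1}-1}\,Q(\rho)^m .
\label{eq:finite}
\end{equation}
In particular, if $m=\alpha n$ and
\begin{equation}
\alpha\log Q(\rho)-\log\rho<0\quad\text{for some }\rho\in(0,1),
\label{eq:criterion}
\end{equation}
then (\ref{eq:feas}) is infeasible with overwhelming probability.
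\label{thm:finite}
\end{theorem}

\begin{proof}
Let $A_k$ be the set of unit vectors that satisfy the first $k$ constraints. It is compact and is determined by $\va_1,\dots,\va_k$. Conditioning on these rows, Lemma \ref{lem:step} gives $EW(A_{k+1})\leq Q\,EW(A_k)$. A nonempty set weighs at least as much as a single point. So, by (\ref{eq:values}),
\[
\tfrac12(\rho^{-1}-1)\,P(A_m\neq\emptyset)\ \leq\ E\,W(A_m)\ \leq\ Q^m(\rho^{-n}-1).
\]
This is (\ref{eq:finite}). For $m=\alpha n$ its right side is at most $\frac{2\rho}{1-\rho}\,e^{n(\alpha\log Q-\log\rho)}$.
\end{proof}

\subsection{The lifted bound}
\label{sec:match}

It remains to check that the hypothesis of \cite[Theorem 4]{StoNeg} implies (\ref{eq:criterion}). We write $c$ and $\gamma$ for the parameters called $c_3^{(s)}$ and $\gamma_{per}^{(s)}$ there. For $c,\gamma>0$ let
\begin{gather*}
\widehat\gamma=\frac{2c+\sqrt{4c^2+16}}{8},\qquad
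I_{sph}(c)=\widehat\gamma-\frac1{2c}\log\Big(1-\frac{c}{2\widehat\gamma}\Big),\\
p=1+\frac{c}{2\gamma},\quad q=\frac{c\kappa}{2\gamma},\quad r=\frac{c\kappa^2}{4\gamma},\quad
s=-\kappa\sqrt p+\frac{q}{\sqrt p},\quad C=\frac{e^{q^2/(2p)-r}}{\sqrt p},\\
I^{(1)}_{per}(c,\gamma,\kappa)=\frac12\erfc\Big(\frac{\kappa}{\sqrt2}\Big)+\frac C2\erfc\Big(\frac{s}{\sqrt2}\Big),
\end{gather*}
and
\begin{equation}
I_{per}(c,\alpha,\kappa)=\sup_{\gamma>0}\Big(-\gamma+\frac{\alpha}{c}\log I^{(1)}_{per}(c,\gamma,\kappa)\Big).
\label{eq:Iper}
\end{equation}
Two misprints in the original statement call for comment.

\medskip
1) It has $\gamma+\frac1c\log I^{(1)}_{per}$ in place of the expression in (\ref{eq:Iper}). The supremum would then be $+\infty$ and the theorem vacuous. The factor $\alpha$ appears in the derivation preceding that statement. The minus sign comes from the identity $-\sqrt f=\sup_{\gamma>0}(-\gamma-f/(4\gamma))$ used in that derivation, and is dropped in its last line. Formula (\ref{eq:Iper}) is the version that yields the numerical values reported in \cite{StoNeg}.

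2) It describes the entries of $H$ both as $\pm1$ and as standard normal. The argument there is for normal entries. With $\pm1$ entries the statement would be false, since for $\kappa\leq-1$ a coordinate vector solves (\ref{eq:feas}) for every $m$.

\medskip
We can now state and prove the theorem.

\begin{theorem}[Stojnic {\cite[Theorem 4]{StoNeg}}]
Let $\kappa<0$ and $\alpha>0$ be constants, let $m=\alpha n$, and let $H$ be an $m\times n$ matrix with i.i.d.\ standard normal entries. Suppose that
\begin{equation}
\inf_{c>0}\Big(-\frac c2+I_{sph}(c)+I_{per}(c,\alpha,\kappa)\Big)<0 .
\label{eq:lifted}
\end{equation}
Then (\ref{eq:feas}) is infeasible with overwhelming probability.
\label{thm:main}
\end{theorem}

\begin{proof}
Choose $c>0$ for which the expression in (\ref{eq:lifted}) is negative, and write $c=\rho^{-1}-\rho$ with $\rho\in(0,1)$. Then $\widehat\gamma=1/(2\rho)$ and $1-c/(2\widehat\gamma)=\rho^2$, so
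\[
-\frac c2+I_{sph}(c)=\frac\rho2-\frac{\log\rho}{c}.
\]
In (\ref{eq:Iper}) take $\gamma=\rho/2$. Then $p=\rho^{-2}$, $s=-\rho\kappa$ and $C=\rho e^{-(1-\rho^2)\kappa^2/2}$. Since $\frac12\erfc(z/\sqrt2)=\Phi(-z)$, this gives $I^{(1)}_{per}=Q(\rho)$. Therefore
\[
0>-\frac c2+I_{sph}(c)+I_{per}(c,\alpha,\kappa)\ \geq\ \frac{\alpha\log Q(\rho)-\log\rho}{c},
\]
and Theorem \ref{thm:finite} applies.
\end{proof}

The original also allows $c=0$, understood as a limit, which does not change the infimum in (\ref{eq:lifted}). That endpoint corresponds to $\rho\to1$. Indeed, (\ref{eq:criterion}) says that the capacity is at most
\begin{equation}
\inf_{0<\rho<1}\ \frac{\log\rho}{\log Q(\rho)} .
\label{eq:capacity}
\end{equation}
By (\ref{eq:fgar}) and (\ref{eq:Q}), $Q(1)=1$ and $Q'(1)=f_{gar}(\kappa)$. The ratio in (\ref{eq:capacity}) thus tends to $1/f_{gar}(\kappa)$ as $\rho\to1$, so we have also reproved Theorem \ref{thm:rs}.

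Table \ref{tab:values} evaluates the ratio at $\rho=2\gamma$, with $\gamma$ taken from \cite[Table 2]{StoNeg}. The entries are rounded and play no part in the proofs.

\begin{table}[ht]
\caption{Upper bounds on the storage capacity}\vspace{.1in}
\centering
\begin{tabular}{||l||c|c|c|c||}\hline\hline
$\kappa$ & $-0.8$ & $-0.9$ & $-1$ & $-1.1$\\ \hline\hline
$\rho$ & $0.7588$ & $0.6624$ & $0.5844$ & $0.5200$\\ \hline
$\log\rho/\log Q(\rho)$ & $\mathbf{8.563}$ & $\mathbf{10.448}$ & $\mathbf{12.784}$ & $\mathbf{15.698}$\\ \hline
bound reported in \cite{StoNeg} & $8.5631$ & $10.4484$ & $12.784$ & $15.6977$\\ \hline
$1/f_{gar}(\kappa)$ & $8.6431$ & $10.6755$ & $13.2731$ & $16.6155$\\ \hline\hline
\end{tabular}
\label{tab:values}
\end{table}

\section{Conclusion}
\label{sec:conc}

The lifted capacity bound turns out to be a first moment bound for a suitable weight. The sphere weighs about $\rho^{-n}$, each pattern multiplies the expected weight by at most $Q(\rho)$, and a single solution already has a positive weight independent of $n$. Surface measure lacks the last property, which is why its first moment does not by itself bound the capacity.

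The nonconvexity of the solution set causes no difficulty. We dualize only one constraint at a time, and the dual function $L$ is convex in its single variable whatever the set $A$ may be. For the same reason the argument can start from any compact $A\subseteq S^{n-1}$, with $W(A)$ in place of $\rho^{-n}-1$ in (\ref{eq:finite}). Weak duality may lose something at each step, and we do not claim that (\ref{eq:capacity}) is the exact capacity.

\end{document}
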